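\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

\title{A short proof of the few-copy lower bound for fermionic\\ Gaussian tomography, and of the absence of a warm regime}
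\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin proved that learning a mixed fermionic Gaussian state on $m$ modes to trace distance $\eps$, by adaptive measurements on blocks of at most $k$ copies, takes more than $m^3/(8{,}553{,}600\,k\,\eps^2)$ copies. He deduced that the single-copy rate on quadratic Gibbs states remains $\Theta(m^3/\eps^2)$ however high the temperature. This note gives an elementary, self-contained proof of both statements. When the covariance matrix moves in a rank-two direction, the Gaussian state moves along a straight line, so each copy can be prepared by tossing a coin. This bounds the Fisher information of single-copy, block and collective measurements at once. The divergence theorem on a ball then gives the lower bound, with no prior and no amplification of the success probability. The constant improves to $4300$, and the range of accuracies widens from $\eps\le1/3600$ to $\eps\le1/1000$.
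\end{abstract}

\section{Introduction}\label{sec:intro}

Collective measurements learn a fermionic Gaussian state on $m$ modes to trace distance $\eps$ from $\Theta(m^2/\eps^2)$ copies \cite{CFGLMWW26}. Rubin \cite{Rub26a} showed that, for mixed states, measuring the copies one at a time costs a further factor $m$. For bosons this extra cost disappears once the state is warm, as Chen, Mele, Mele and Preskill found \cite{CMMP26}.

In \cite{Rub26b} Rubin proved that fermions have no such warm regime. With $p=m(2m-1)$ and $\eps\le1/3600$, Theorem~3.4 there says that protocols measuring at most $k$ copies at a time need
\begin{equation}\label{eq:old}
N>\frac{p^2}{8{,}553{,}600\,m\,k\,\eps^2}
\end{equation}
copies, even on the Gibbs states with $\beta\|h\|_2\le120\sqrt3\,\eps$. Theorem~4.1 there concludes that the single-copy rate is $\Theta(m^3/\eps^2)$ on every Gibbs ball $\beta\|h\|_2\le\beta_0$, for $\eps$ small enough, with a lower-bound constant that is free of $\beta_0$. Upper bounds matching \eqref{eq:old} for $k\le m$ came later \cite[Thm.~2.3]{Rub26c}; that paper takes the lower bound from \cite{Rub26b}. The only earlier proof of \eqref{eq:old} that we know is the original one, which rests on Sections 3--6 of \cite{Rub26a}.

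This note proves both theorems from the definitions. The argument has three parts.

\begin{enumerate}
\item[(i)] \emph{A coin toss gives the Fisher budget.} A Pfaffian is affine in each entry of its matrix. Along a rank-two direction of the covariance, a Gaussian state is therefore a mixture of two fixed states, and only the mixing probability changes. The score of any measurement on $t$ copies is then, in each such direction, a conditional expectation of a sum of $t$ signs. An antisymmetric matrix is a combination of only $m$ rank-two directions, so the squared length of the score is $O(mt^2)$ (Lemma~\ref{lem:budget}).
\item[(ii)] \emph{The divergence theorem gives the lower bound.} The hard states form a sphere of covariance matrices. The mean of a successful estimator is a vector field that points outwards on this sphere, so its divergence is large somewhere inside. That divergence is at most the square root of the Fisher trace (Theorem~\ref{thm:lower}). The same inequality contains the collective bound $\Omega(m^2/\eps^2)$ of \cite[Thm.~3.11]{Rub26b}.
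\item[(iii)] \emph{No warm regime.} The sphere lies in a Gibbs ball of radius $17\eps$. A short proof of the known single-copy upper bound completes Theorem~\ref{thm:nowarm}.
\end{enumerate}

Table~\ref{tab:compare} compares the two proofs. Section~\ref{sec:superselection} treats number-conserving states. The exact block Fisher information, the near-vacuum rates and the bosonic rates in \cite{Rub26b} are separate results and are not reproved here.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}>{\raggedright\arraybackslash}p{0.44\textwidth}>{\raggedright\arraybackslash}p{0.28\textwidth}@{}}
\toprule
Step & In \cite{Rub26a,Rub26b} & Here\\
\midrule
One copy & Duhamel formula, spectrum of $\operatorname{ad}K_\theta$, covariance bound for arbitrary states & a coin toss\\
Blocks & replication on $mt$ modes & the same coin toss\\
Collective & Kubo--Mori metric, Braunstein--Caves inequality & the same coin toss\\
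Trace distance & Lipschitz comparison, by H\"older's inequality for Schatten norms & moments of independent signs, with an additive error\\
Estimation & cosine-squared prior, van Trees inequality, amplification over $99$ runs & divergence theorem\\
\bottomrule
\end{tabular}
\caption{Ingredients of the lower bound. Both proofs handle adaptivity by the orthogonality of the scores of different rounds.}
\label{tab:compare}
\end{table}

\paragraph{Credit.} The theorems are Rubin's, and so is the plan of proving them through a Fisher budget near the maximally mixed state; the same plan is used for unstructured states in \cite{KLMR26,NZ26}. Bounding Fisher information by writing a family as a mixture of two fixed members is the classical-simulation method of quantum metrology \cite{Mat10,DKG12}. That a Gaussian state is affine in each covariance entry was used by He for a testing lower bound. We know that work through the account in \cite[Sec.~1, Note added]{Rub26d}, according to which it takes its Fisher bound from \cite{Rub26a}. The identity between the divergence of an estimator's mean and its correlation with the score underlies the van Trees inequality and the score attack \cite{CWZ23}, and Lyu and Talwar \cite{LT24} combine it with the divergence theorem to prove lower bounds in differential privacy. What this note adds is the derivation of the budget itself from affinity and positivity in every frame, and the resulting short route to \eqref{eq:old}. No novelty is claimed for the upper bound in Section~\ref{sec:nowarm}.

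\section{Setting}\label{sec:setting}

We identify real antisymmetric $2m\times2m$ matrices with $\R^p$, $p=m(2m-1)$, using $\langle A,B\rangle=\sum_{a<b}A_{ab}B_{ab}$ and the associated norm $\|A\|_2$. An \emph{elementary direction} is a matrix $x\wedge y=xy^T-yx^T$ with $x,y\in\R^{2m}$ orthonormal; its operator norm is $1$. The coordinate directions $e_a\wedge e_b$, $a<b$, are elementary. By the real normal form, every $A$ has an orthonormal frame $x_1,y_1,\dots,x_m,y_m$ in which
\begin{equation}\label{eq:normal}
A=\sum_{j=1}^m\alpha_j\,x_j\wedge y_j,\qquad \alpha_j=\langle A,x_j\wedge y_j\rangle,\qquad\|A\|_2^2=\sum_j\alpha_j^2,\qquad\|A\|_\op=\max_j|\alpha_j|.
\end{equation}

Let $c_1,\dots,c_{2m}$ be Majorana operators in dimension $d=2^m$, so $\{c_a,c_b\}=2\delta_{ab}I$. Put $\tau=d^{-1}\Tr$, $c(x)=\sum_ax_ac_a$ and $K_A=\sum_{a<b}A_{ab}\,ic_ac_b$, and let $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The Gaussian state with covariance $\Gamma$ is defined by Wick's formula \cite[Eq.~(17)]{Bra05},
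\begin{equation}\label{eq:wick}
\rho(\Gamma)=\frac1d\sum_{V\subseteq\{1,\dots,2m\},\ |V|\text{ even}}\Pf(\Gamma_V)\,i^{|V|/2}c_V .
\end{equation}
Here $c_V$ is the product of the $c_a$, $a\in V$, in increasing order, and $\Gamma_V$ is the principal submatrix. In particular $\Tr(\rho(\Gamma)K_A)=\langle\Gamma,A\rangle$.

Formula \eqref{eq:wick} takes the same form in every orthonormal frame. Indeed, if $X$ has orthonormal columns $v_1,\dots,v_{2l}$, then $c(v_1)\cdots c(v_{2l})$ and $\Pf(X^T\Gamma X)$ expand in the $c_V$ and the $\Pf(\Gamma_V)$, respectively, with the same coefficients, namely the maximal minors of $X$. In the frame \eqref{eq:normal}, with $Z_j=ic(x_j)c(y_j)$, we thus have
\begin{equation}\label{eq:product}
K_A=\sum_j\alpha_jZ_j,\qquad\rho(A)=\frac1d\prod_j(I+\alpha_jZ_j).
\end{equation}
The $Z_j$ are commuting Hermitian involutions whose nonempty products are traceless, so under $\tau$ they are independent uniform signs. Hence $\rho(\Gamma)$ is a state when $\|\Gamma\|_\op\le1$, and has full rank when $\|\Gamma\|_\op<1$.

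The Gibbs state of the Hamiltonian $K_h$ at inverse temperature $\beta$ is $\rho_\theta=e^{K_\theta}/\Tr e^{K_\theta}$ with $\theta=-\beta h$. By \eqref{eq:product},
\begin{equation}\label{eq:gibbs}
\rho_\theta=\rho(\Gamma),\qquad i\Gamma=\tanh(i\theta);
\end{equation}
that is, $\tanh$ is applied to each coefficient of the normal form. We write $\mathcal C(\beta_0)=\{\rho_\theta:\|\theta\|_2\le\beta_0\}$ for the Gibbs ball of \cite{Rub26b}.

\paragraph{The block model.} In round $j$ a \emph{$k$-copy protocol} measures $t_j\le k$ fresh copies, together with fresh ancillas, by an arbitrary POVM. Both $t_j$ and the POVM may depend measurably on a random seed and on the earlier outcomes. Only classical data survive a round, and $\sum_jt_j\le N$. Adding empty rounds, with $t_j=0$, we may assume that there are exactly $N$ rounds. A collective protocol, with unrestricted quantum memory, amounts to one POVM on all the copies and is the case $k=N$. A protocol \emph{learns a class to accuracy $\eps$} if, on each state of the class, it outputs with probability at least $2/3$ a density matrix within trace distance $\eps$. The output need not be Gaussian.

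Ancillas can be absorbed into the POVM. We describe a POVM on $t$ copies by its density: on input $\sigma$ the outcome $z$ has law $\Tr(M_z\sigma)\,\mu(dz)$, where $\mu$ is the law on the maximally mixed input, $M_z\succeq0$ and $\Tr M_z=d^t$.

\section{At the maximally mixed state: a Fisher budget from coin tosses}\label{sec:mixed}

\begin{lemma}[a Gaussian state is a coin toss]\label{lem:coin}
Let $\delta>0$ and $\|\Gamma\|_\op\le1-\delta$, and let $E$ be an elementary direction. Then $\rho_\pm=\rho(\Gamma\pm\delta E)$ are states, and
\[
\rho(\Gamma+sE)=\frac{1+s/\delta}2\,\rho_++\frac{1-s/\delta}2\,\rho_-\qquad(s\in\R).
\]
\end{lemma}

\begin{proof}
They are states because $\|\Gamma\pm\delta E\|_\op\le1$. Let $E=x\wedge y$, and write \eqref{eq:wick} in a frame that begins with $x,y$. Only the entries $(1,2)$ and $(2,1)$ of the covariance then depend on $s$. A Pfaffian is a signed sum over perfect matchings, and a matching uses the pair $\{1,2\}$ at most once. So both sides are affine in $s$, and they agree at $s=\pm\delta$.
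\end{proof}

\begin{lemma}[Fisher budget]\label{lem:budget}
Let $\delta>0$ and $\|\Gamma\|_\op\le1-\delta$. For any POVM on $t$ copies of $\rho(\Gamma)$, the score $S(z)=\nabla_\Gamma\log\Tr\big(M_z\,\rho(\Gamma)^{\otimes t}\big)\in\R^p$ satisfies
\[
\E S=0,\qquad\E\|S\|_2^2\le\frac{t\min\{mt,p\}}{\delta^2}.
\]
\end{lemma}

\begin{proof}
Fix an elementary direction $E$. By Lemma~\ref{lem:coin},
\[
\Tr\big(M_z\,\rho(\Gamma+sE)^{\otimes t}\big)=\sum_{\xi\in\{\pm1\}^t}w(\xi,z)\prod_{l=1}^t\Big(1+\frac{s\xi_l}\delta\Big),\qquad w(\xi,z)=2^{-t}\Tr\Big(M_z\bigotimes_{l=1}^t\rho_{\xi_l}\Big)\ge0 .
\]
The function $w$ is the joint density of $(\xi,z)$ when we toss $t$ fair coins $\xi_l$, prepare the states $\rho_{\xi_l}$ and measure them. Taking the logarithmic derivative at $s=0$ gives
\begin{equation}\label{eq:score}
\langle S(z),E\rangle=\frac1\delta\,\frac{\sum_\xi w(\xi,z)(\xi_1+\dots+\xi_t)}{\sum_\xi w(\xi,z)}=\frac1\delta\,\E[\xi_1+\dots+\xi_t\mid z].
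\end{equation}
Thus $\langle S,E\rangle$ has mean zero and, by Jensen's inequality, second moment at most $t/\delta^2$. Applied to the $p$ coordinate directions, this gives $\E S=0$ and $\E\|S\|_2^2\le pt/\delta^2$.

Equation \eqref{eq:score} also gives $|\langle S(z),E\rangle|\le t/\delta$ for every $z$ and every elementary $E$. Apply this to the $m$ directions in the normal form \eqref{eq:normal} of the matrix $S(z)$ itself. The result is $\|S(z)\|_2^2\le mt^2/\delta^2$.
\end{proof}

\begin{lemma}[separation]\label{lem:sep}
If $\|\Gamma\|_2=\|\Gamma'\|_2=r\le1$, then $\|\rho(\Gamma)-\rho(\Gamma')\|_1\ge\|\Gamma-\Gamma'\|_2/\sqrt3-2r^2$.
\end{lemma}

\begin{proof}
Write $d\cdot\rho(\Gamma)=I+K_\Gamma+R_\Gamma$. By \eqref{eq:product}, $R_\Gamma$ collects the products of two or more of the $\alpha_jZ_j$, and these are orthogonal under $\tau$. Hence
\[
(\tau|R_\Gamma|)^2\le\tau(R_\Gamma^2)=\prod_j(1+\alpha_j^2)-1-r^2\le e^{r^2}-1-r^2\le r^4 .
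\]
For any $A$, the operator $K_A$ is a weighted sum of independent signs, so $\tau(K_A^2)=\|A\|_2^2$ and $\tau(K_A^4)\le3\|A\|_2^4$. H\"older's inequality $\tau(K_A^2)\le(\tau|K_A|)^{2/3}\,\tau(K_A^4)^{1/3}$ then gives the classical Khintchine bound $\tau|K_A|\ge\|A\|_2/\sqrt3$. Now apply the triangle inequality to $\|\rho(\Gamma)-\rho(\Gamma')\|_1=\tau|K_{\Gamma-\Gamma'}+R_\Gamma-R_{\Gamma'}|$.
\end{proof}

\begin{theorem}[$k$-copy and collective lower bound]\label{thm:lower}
Let $m\ge1$, $k\ge1$ and $0<\eps\le1/1000$. A $k$-copy protocol that learns $\{\rho(\Gamma):\|\Gamma\|_2=16\eps\}$ to accuracy $\eps$ from $N$ copies has
\[
N>\frac{p^2}{4300\,\min\{mk,p\}\,\eps^2}\ \ge\ \frac1{4300\,\eps^2}\max\Big\{\frac{m^3}k,\ m^2\Big\}.
\]
These states lie in $\mathcal C(17\eps)$, so the bound holds on every class that contains $\mathcal C(17\eps)$.
\end{theorem}

\begin{proof}
Put $r=16\eps\le0.016$ and $b=\min\{mk,p\}$. Let $\mathbb B\subset\R^p$ be the closed ball of radius $r$ about $0$. The protocol is required to succeed only on $\partial\mathbb B$, but we run it on $\rho(\Gamma)$ for every $\Gamma\in\mathbb B$ and write $\E_\Gamma$ for the expectation.

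\emph{An outward field.} Given the output $\hat\rho$, let $\hat\Gamma$ be the lexicographically first minimiser of $T(\hat\rho,\rho(\cdot))$ on $\partial\mathbb B$. Define
\[
U=\hat\Gamma/r,\qquad F(\Gamma)=\E_\Gamma U\qquad(\Gamma\in\mathbb B),
\]
so that $U$ is a unit vector. Suppose that $\Gamma\in\partial\mathbb B$ and that the protocol succeeds. Both $\rho(\Gamma)$ and $\rho(\hat\Gamma)$ are then within trace distance $\eps$ of $\hat\rho$, so $\|\rho(\Gamma)-\rho(\hat\Gamma)\|_1\le4\eps=r/4$. By Lemma~\ref{lem:sep},
\[
\|U-\Gamma/r\|_2\le\sqrt3\,(\tfrac14+2r)<\tfrac12,\qquad\text{hence}\qquad\langle U,\Gamma/r\rangle\ge\tfrac78 .
\]
On failure the inner product is still at least $-1$. Therefore
\begin{equation}\label{eq:flux}
\langle F(\Gamma),\Gamma/r\rangle\ge\tfrac23\cdot\tfrac78-\tfrac13=\tfrac14\qquad(\Gamma\in\partial\mathbb B).
\end{equation}

\emph{Its divergence.} Relative to its law at $\Gamma=0$, the record of the seed and the outcomes has density
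\[
L_\Gamma=\prod_{j=1}^N\Tr\big(M^{(j)}_{z_j}\,\rho(\Gamma)^{\otimes t_j}\big)>0,
\]
where $M^{(j)}$ is the POVM chosen in round $j$. This is a polynomial in $\Gamma$ whose degree and coefficients are bounded uniformly over records. So $F(\Gamma)=\E_0[UL_\Gamma]$ is a polynomial and may be differentiated under the expectation. We have $\nabla\log L_\Gamma=\sum_jS_j$, where $S_j$ is the score of round $j$.

Lemma~\ref{lem:budget} applies to each round, conditionally on the past, with $\delta=1-r$. The $S_j$ therefore have conditional mean zero, which makes them orthogonal, and $\E_\Gamma\|S_j\|_2^2\le b\,\E_\Gamma t_j/(1-r)^2$. By Cauchy--Schwarz and $\sum_jt_j\le N$,
\begin{equation}\label{eq:div}
\dv F(\Gamma)=\E_\Gamma\Big\langle U,\sum_jS_j\Big\rangle\le\Big(\sum_j\E_\Gamma\|S_j\|_2^2\Big)^{1/2}\le\frac{\sqrt{bN}}{1-r}\qquad(\Gamma\in\mathbb B).
\end{equation}

\emph{Conclusion.} The area of $\partial\mathbb B$ is $p/r$ times the volume of $\mathbb B$; for $p=1$, area means counting measure. The divergence theorem, with \eqref{eq:flux} and \eqref{eq:div}, gives
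\[
\frac p{4r}\le\frac1{\operatorname{vol}\mathbb B}\int_{\partial\mathbb B}\langle F(\Gamma),\Gamma/r\rangle=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\dv F\le\frac{\sqrt{bN}}{1-r}.
\]
Hence $N\ge(1-r)^2p^2/(4096\,b\,\eps^2)$, and $4096/0.984^2<4300$. The second form follows from $p\ge m^2$. Finally, $\artanh x\le x/(1-r^2)$ on $[0,r]$, so by \eqref{eq:gibbs} each hard state is a $\rho_\theta$ with $\|\theta\|_2\le r/(1-r^2)\le17\eps$.
\end{proof}

\begin{remark}
Since $17<120\sqrt3$, Theorem~\ref{thm:lower} implies \eqref{eq:old} on the same class and for all the same $m$, $k$ and $\eps$. For collective protocols it gives $N>p/(4300\,\eps^2)$, which implies \cite[Thm.~3.11]{Rub26b}. At $\Gamma=0$ one may take $\delta=1$ in Lemma~\ref{lem:budget}. The budget $mt^2$ obtained in this way is asymptotically sharp for fixed $t$ and large $m$ \cite[Thm.~3.8]{Rub26b}.
\end{remark}

\section{The absence of a warm regime}\label{sec:nowarm}

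For the upper bound we use the quantum Pinsker inequality \cite[Thm.~5.38]{Wat18}: the relative entropy $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$ of two states is at least $2\,T(\rho,\sigma)^2$. The second inequality of the next lemma is the continuity bound of \cite[Sec.~7]{Rub26a}.

\begin{lemma}[continuity]\label{lem:cont}
Let $\rho(\Gamma)=\rho_\theta$ and $\rho(\Gamma')=\rho_{\theta'}$, with $\|\Gamma\|_\op,\|\Gamma'\|_\op\le\tanh\beta_0$. Then
\[
4\,T(\rho_\theta,\rho_{\theta'})^2\le\langle\Gamma-\Gamma',\theta-\theta'\rangle\le\cosh^2\!\beta_0\;\|\Gamma-\Gamma'\|_2^2 .
\]
\end{lemma}

\begin{proof}
The middle term equals $\Tr[(\rho_\theta-\rho_{\theta'})K_{\theta-\theta'}]=D(\rho_\theta\|\rho_{\theta'})+D(\rho_{\theta'}\|\rho_\theta)$, which proves the first inequality. Let $u$ and $v$ be eigenvectors of $i\Gamma$ and $i\Gamma'$, with eigenvalues $\lambda$ and $\lambda'$. By \eqref{eq:gibbs},
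\[
u^\dagger\,i(\theta-\theta')\,v=(\artanh\lambda-\artanh\lambda')\,u^\dagger v,\qquad u^\dagger\,i(\Gamma-\Gamma')\,v=(\lambda-\lambda')\,u^\dagger v .
\]
On $[-\tanh\beta_0,\tanh\beta_0]$ the derivative of $\artanh$ is at most $\cosh^2\beta_0$. Summing squared moduli over two orthonormal eigenbases gives $\|\theta-\theta'\|_2\le\cosh^2\!\beta_0\,\|\Gamma-\Gamma'\|_2$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{theorem}[no warm regime]\label{thm:nowarm}
Let $\beta_0>0$, $m\ge1$ and $k\ge1$.
\begin{enumerate}
\item[(i)] If $0<\eps\le\min\{1/1000,\beta_0/17\}$, a $k$-copy protocol that learns $\mathcal C(\beta_0)$ to accuracy $\eps$ needs $N>m^3/(4300\,k\,\eps^2)$ copies.
\item[(ii)] For every $\eps>0$, single-copy matchgate shadows learn $\mathcal C(\beta_0)$ to accuracy $\eps$ from $N=\lceil3m^3\cosh^2\!\beta_0/\eps^2\rceil$ copies. So for fixed $\beta_0$, and $\eps$ as in (i), the single-copy rate is $\Theta(m^3/\eps^2)$.
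\item[(iii)] If $\eps\ge\beta_0/2$, the output $I/2^m$ is within $\eps$ of every state of $\mathcal C(\beta_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is Theorem~\ref{thm:lower}, because $\mathcal C(17\eps)\subseteq\mathcal C(\beta_0)$.

(ii) We use the shadow estimator of \cite{ZRM21}. For each copy draw a uniformly random perfect matching of $\{1,\dots,2m\}$, and measure the $m$ commuting observables $ic_ac_b$, $a<b$, on its pairs. Let $X_{ab}$ be $2m-1$ times the outcome if $\{a,b\}$ is in the matching, and $0$ otherwise. A given pair is in the matching with probability $1/(2m-1)$. Hence $\E X=\Gamma$, while $\|X\|_2^2=m(2m-1)^2\le4m^3$.

Average $X$ over the $N$ copies, and let $\hat\Gamma$ be the Euclidean projection of the average onto the closed convex set $\{\|A\|_\op\le\tanh\beta_0\}$. This set contains $\Gamma$ by \eqref{eq:gibbs}, so $\E\|\hat\Gamma-\Gamma\|_2^2\le4m^3/N$. Output $\rho(\hat\Gamma)$. By Lemma~\ref{lem:cont} and Markov's inequality,
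\[
\Prob\big(T(\rho(\hat\Gamma),\rho(\Gamma))>\eps\big)\le\frac{m^3\cosh^2\beta_0}{N\eps^2}\le\frac13 .
\]

(iii) Take $\theta'=0$ in Lemma~\ref{lem:cont}. Since $\|\Gamma\|_2\le\|\theta\|_2$, we get $4\,T(\rho_\theta,I/2^m)^2\le\langle\Gamma,\theta\rangle\le\beta_0^2$.
\end{proof}

\paragraph{Discussion.} Each part implies the corresponding part of \cite[Thm.~4.1]{Rub26b}. The window of accuracies in (i) is wider. In (ii), $\cosh^2\beta_0\le(1-\tanh\beta_0)^{-1}$. Part (iii) was stated there for $\beta_0\le0.1$ and $\eps\ge\frac12(1+5\beta_0)\beta_0$.

The proof also shows why heating does not help. Lemma~\ref{lem:budget} sees the state only through its distance $\delta$ from the boundary $\|\Gamma\|_\op=1$, and the budget is smallest when $\delta=1$, at infinite temperature. One copy then supplies information of order $m$ about $p\approx2m^2$ unknowns.

\section{Superselection rules}\label{sec:superselection}

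The particle number is $\hat N=\frac m2I+\frac12K_J$, where $J=\sum_je_{2j-1}\wedge e_{2j}$. The lower bounds of \cite[Prop.~6.2(ii)]{Rub26b}, for states that conserve it, follow from the same argument.

\begin{proposition}[number-conserving states]\label{prop:number}
Let $0<\eps\le1/1000$. A $k$-copy protocol that learns, to accuracy $\eps$, the states of $\mathcal C(17\eps)$ that commute with $\hat N$ needs $N>m^3/(4300\min\{k,2m\}\,\eps^2)$ copies.
\end{proposition}

\begin{proof}
The antisymmetric matrices that commute with $J$ are the real forms of the anti-Hermitian $m\times m$ matrices, so they form a subspace $W\subseteq\R^p$ of dimension $m^2$. If $\Gamma\in W$ and $\|\Gamma\|_\op<1$, then $\theta\in W$ by \eqref{eq:gibbs}. Thus $[K_\theta,K_J]=2iK_{[\theta,J]}=0$, and $\rho(\Gamma)$ commutes with $\hat N$.

Repeat the proof of Theorem~\ref{thm:lower} with $\mathbb B$ the ball of radius $r$ in $W$. As $U\in W$, the divergence within $W$ is again $\E_\Gamma\langle U,\sum_jS_j\rangle$, so \eqref{eq:flux} and \eqref{eq:div} still hold. The ratio of area to volume is now $m^2/r$. This gives $N>m^4/(4300\,b\,\eps^2)$, and $b\le m\min\{k,2m\}$.
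\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}[near the vacuum]
The bound of Lemma~\ref{lem:budget} grows like $\delta^{-2}$ near the boundary, and it does not yield the lower bound $\Omega(m^3/(\eps^2\min\{\sqrt k,m\}))$ of \cite[Thm.~5.5]{Rub26b}. Is there an equally direct proof of that bound, without the reduction from qudit tomography?
\end{question}

\begin{question}[the constant]
For $k=1$, both the lower and the upper bound above are multiples of $p^2/(m\eps^2)$. What is the optimal multiple on $\mathcal C(\beta_0)$ when $\eps\ll\beta_0\ll1$, and do matchgate shadows attain it?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{CFGLMWW26} S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter and F.~Witteveen, Optimal tomography of bosonic and fermionic Gaussian states, arXiv:2607.11847 (2026).

\bibitem{Rub26a} R.~Rubin, Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum, arXiv:2609.23189 (2026).

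\bibitem{CMMP26} S.~Chen, A.~A.~Mele, F.~A.~Mele and J.~Preskill, preprint, September 2026; quoted as described in \cite[Sec.~1]{Rub26b}.

\bibitem{Rub26b} R.~Rubin, Upper and lower bounds for few-copy Gaussian tomography, and the absence of a fermionic warm regime, arXiv:2611.07271 (2026).

\bibitem{Rub26c} R.~Rubin, Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements, arXiv:2611.13428, version 4.

\bibitem{KLMR26} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718 (2026).

\bibitem{NZ26} A.~Nayak and X.~Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514 (2026).

\bibitem{Mat10} K.~Matsumoto, On metric of quantum channel spaces, arXiv:1006.0300 (2010).

\bibitem{DKG12} R.~Demkowicz-Dobrza\'nski, J.~Ko{\l}ody\'nski and M.~Gu\c{t}\u{a}, The elusive Heisenberg limit in quantum-enhanced metrology, \emph{Nat. Commun.} \textbf{3}, 1063 (2012).

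\bibitem{Rub26d} R.~Rubin, What joint measurements buy in testing and estimating invariants of fermionic Gaussian states, arXiv:2612.19191 (2026).

\bibitem{CWZ23} T.~T.~Cai, Y.~Wang and L.~Zhang, Score attack: a lower bound technique for optimal differentially private learning, arXiv:2303.07152 (2023).

\bibitem{LT24} X.~Lyu and K.~Talwar, Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis, arXiv:2412.14396 (2024).

\bibitem{Bra05} S.~Bravyi, Lagrangian representation for fermionic linear optics, \emph{Quantum Inf. Comput.} \textbf{5}, 216--238 (2005).

\bibitem{Wat18} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press (2018).

\bibitem{ZRM21} A.~Zhao, N.~C.~Rubin and A.~Miyake, Fermionic partial tomography via classical shadows, \emph{Phys. Rev. Lett.} \textbf{127}, 110504 (2021).

\end{thebibliography}

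\end{document}
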